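\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\Step}[1]{\par\smallskip\noindent\texttt{#1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cvxs}{\mathcal{C}}
\newcommand{\lift}{\mathcal{K}}
\newcommand{\filt}{\mathcal{F}}
\newcommand{\uopt}{u_{\mathrm{opt}}}
\newcommand{\uend}{u_{\mathrm{end}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{thm}[equation]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[equation]{Remark}

\begin{document}
\title[Failure probability of the final model]{The minimax failure
probability of the final model in Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
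We study the probability that the final model produced by $T$
stochastic gradient steps misses the minimum of a non-smooth convex
objective by $\varepsilon$. The gradients have norm at most $G$, the
dimension is arbitrary, and the noise may depend on the whole past.
For every compact convex domain $\cvxs$ and small $\varepsilon$ we
find the exact minimax exponent of this probability. It is
$-\frac12\log(1-\mu^2)$ with $\mu=2\varepsilon/(G\diam\cvxs)$, and it
is attained by a lifted form of Stochastic Gradient Descent (SGD).
Thus the diameter governs the problem, whereas under Gaussian noise
the circumradius cannot be avoided. We also prove that the last
iterate of plain projected SGD, suitably tuned and started within $R$
of a minimizer, fails at most a universal constant times as often as
the majority vote on $T$ tosses of a coin of bias $\varepsilon/(GR)$.
On $\real^N$ and on centrally symmetric domains this is optimal among
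all algorithms, up to that constant.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\subsection{Motivation}
A model trained by Stochastic Gradient Descent (SGD) is usually
trained once and then used with the parameters of the last step. One
would therefore like to know how likely those parameters are to be
bad.

Let $\cvxs\subset\real^N$ be closed and convex, with projection
$\pi_\cvxs$. Let $f:\cvxs\to\real$ be convex and $G$-Lipschitz, with a
minimizer $\uopt$. At time $t$ the algorithm holds an
$\filt_t$-measurable point $u_t\in\cvxs$ and receives an
$\filt_{t+1}$-measurable vector $g_t$ such that
\begin{equation}\label{eq:oracle}
\|g_t\|\le G,\qquad
\bar g_t:=E[g_t|\filt_t]\ \text{ is a subgradient of $f$ at $u_t$}.
\end{equation}
This covers subgradients of independently sampled convex
$G$-Lipschitz losses with mean $f$, but our upper bounds use no
independence. We say that the output $\uend$ \emph{fails} if
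$f(\uend)-f(\uopt)\ge\varepsilon$.

For compact $\cvxs$, Schioppa \cite{Sch18} proved that the final point
of a smoothed SGD has error $O(\varepsilon\log(1/\varepsilon))$ with
probability $1-2\varepsilon$ after
$O((G\diam\cvxs)^2\varepsilon^{-6})$ steps. Much more is now known.
For the last iterate of projected SGD, Shamir and Zhang \cite{SZ13}
had obtained the rate $\log T/\sqrt T$ in expectation, and Harvey et
al.\ \cite{HLPR19} obtained it with high probability. Jain, Nagaraj
and Netrapalli \cite{JNN19} and Liu and Zhou \cite[Theorem~3.5]{LZ24}
reach error $O(\sqrt{\log(1/\delta)/T})$ with probability $1-\delta$,
and Cesari and Colomboni \cite{CC26} do so with constant learning
rates for sampled losses in fixed dimension. This order is optimal
\cite{CH24,MVS24}, and a predetermined schedule must know $T$ to
achieve it \cite{KS26}.

These results leave a constant factor in the error undetermined, so
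they determine the best failure probability only up to a \emph{power}.
We ask:
\begin{itemize}
\item[\textbf{Q1:}] Under the hypotheses of \cite{Sch18}, and for a
given $\cvxs$, at what exact exponential rate can the failure
probability decay?
\item[\textbf{Q2:}] Can the last iterate of plain SGD match the failure
probability itself of the best algorithm, up to a constant factor?
\end{itemize}
The closest work is that of Van Parys \cite{vP26}, who also fixes the
accuracy and gives a stochastic subgradient method with an optimal
failure exponent. A deterministic counterpart, with adversarial errors
of bounded energy, is due to G\"osgens and Van Parys \cite{GvP25}. An
exponent determines a probability up to a factor $e^{o(T)}$, which is
not enough for \textbf{Q2}. Moreover, neither of our answers can come
from treating the noise merely as sub-Gaussian in each direction,
because both are false for Gaussian noise (Remark~\ref{rem:gauss}).

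There are three difficulties:
\begin{itemize}
\item[\textbf{I1:}] the quadratic potentials used for last iterates
pay a second-order term at every step, and these terms add up to an
unbounded factor in the probability;
\item[\textbf{I2:}] Hoeffding's inequality has the wrong exponent, and
even the best Chernoff bound loses another unbounded factor;
\item[\textbf{I3:}] the lower bound involves half the diameter of
$\cvxs$, but there may be no starting point within that distance of
all of $\cvxs$.
\end{itemize}

\subsection{Warm-up: a biased coin}
For $0<\mu<1$ we write throughout
\[
b=\artanh\mu,\qquad I(\mu)=\log\cosh b=-\tfrac12\log(1-\mu^2),\qquad
s(\mu)=\frac{(1-\mu^2)\,b}{\mu^2}.
\]
The letters $c,C$ denote positive universal constants, which may change
from line to line. Let $S_T$ be a sum of $T$ independent signs of mean
$\mu$. The majority vote errs with probability
\[
\beta_T(\mu)=P(S_T<0)+\tfrac12P(S_T=0),
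\]
which for $\mu\le1/2$ is comparable to
$e^{-TI(\mu)}/\sqrt{1+\mu^2T}$. If $\cvxs$ contains two points at
distance $2R$, a coin can be hidden in the losses, and every algorithm
fails on some instance with probability at least
$\beta_T(\varepsilon/(GR))$ (Theorem~\ref{thm:lower}). We shall see
that neither non-smoothness nor high dimension makes the problem much
harder than this example.

\subsection{The general setting}
For \textbf{Q2} we use projected SGD with a constant learning rate and
a short final decay. We call it \emph{Cooled SGD} (CSGD,
Algorithm~\ref{al:csgd}). Schedules of this shape are analyzed in
expectation in \cite{SHT25}, and the schedule of \cite{GvP25} has a
similar profile. For us the exact height and the length of the decay
both matter.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$T$, $\varepsilon$, $G$, $R$, and $u_1\in\cvxs$ with
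$\|u_1-\uopt\|\le R$.}
\Output{final model $\uend$.}
$\mu\gets\varepsilon/(GR)$,\quad $m\gets\lceil\mu^{-2}\rceil$,\quad
$\eta\gets R\,s(\mu)/(GT)$\;
\For{$t\gets1$ \KwTo $T$}{
$\eta_t\gets\eta\min\{1,(T+1-t)/m\}$\;
$u_{t+1}\gets\pi_\cvxs(u_t-\eta_tg_t)$\;}
$\uend\gets u_{T+1}$
\caption{Cooled Stochastic Gradient Descent}\label{al:csgd}
\end{algorithm}

Theorem~\ref{thm:csgd} states that, for all $T$, all $N$ and all
$\varepsilon\le GR/2$,
\[
P\bigl(f(\uend)-f(\uopt)\ge\varepsilon\bigr)\le
C\,\beta_T\Bigl(\frac{\varepsilon}{GR}\Bigr).
\]

For \textbf{Q1} we rescale so that $G=1$, $\diam\cvxs=2$ and
$0\in\cvxs$. We take gradient steps in the lifted set
\[
\lift=\conv\Phi(\cvxs),\qquad \Phi(u)=(u,\|u\|^2,uu^\top),
\]
where matrices carry the Frobenius norm. We call this \emph{Lifted SGD}
(LSGD, Algorithm~\ref{al:lsgd}). Its output is the last point at which
a gradient is sampled. The update of $u_t$ is the primal averaging of
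\cite{NS15,Cut19}.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$T$ and the rescaled accuracy $\mu=2\varepsilon/(G\diam\cvxs)$.}
\Output{final model $\uend$.}
$\alpha\gets\mu^2/(2(1-\mu^2))$,\quad $\eta\gets5/(\mu\sqrt T)$,\quad
$p_1\gets0$,\quad $u_0\gets0$\;
\For{$t\gets1$ \KwTo $T$}{
$w_t\gets$ the first component of $p_t$\;
$u_t\gets u_{t-1}+(w_t-u_{t-1})/t$, and sample $g_t$ at $u_t$\;
$\nabla_t\gets(-bg_t,0,0)+\frac\alpha9
\bigl(-2w_t-16\langle g_t,w_t\rangle g_t,\ 1,\ 8g_tg_t^\top\bigr)$\;
$p_{t+1}\gets\pi_\lift(p_t+\eta\nabla_t)$\;}
$\uend\gets u_T$
\caption{Lifted Stochastic Gradient Descent}\label{al:lsgd}
\end{algorithm}

Theorem~\ref{thm:lsgd} states that on every compact convex set, if
$\mu=2\varepsilon/(G\diam\cvxs)\le1/16$, then
\[
P\bigl(f(\uend)-f(\uopt)\ge\varepsilon\bigr)\le
e^{-TI(\mu)+8\mu\sqrt T}.
\]
The three difficulties are resolved as follows.
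\begin{itemize}
\item[\textbf{I1:}] We follow the distance, and not its square, to a
growing sublevel set. A quadratic potential is used only after that
set is nearly reached, when there is room to spare in the exponent.
\item[\textbf{I2:}] We let the level depend slightly on the distance.
This makes the coin the worst case, to second order, for all nearby
exponential tilts at once. We then recover the analogue of the factor
missing from Hoeffding's inequality \cite{Tal95,Ben04}.
\item[\textbf{I3:}] A bounded gradient cannot have full variance in
two orthogonal directions. The extra coordinates let LSGD recenter
itself according to the directions that occur.
\end{itemize}

\subsection{Summary}
Let $L=\log(1/\delta)$, where $\delta\le1/4$ is the failure probability
we accept.
\begin{itemize}
\item On every compact convex set the optimal number of steps is
$(L+O(\sqrt L))/I(\mu)$, with $\mu=2\varepsilon/(G\diam\cvxs)$
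(Theorem~\ref{thm:lsgd}). As $\varepsilon,\delta\searrow0$ this is
$(\frac12+o(1))(G\diam\cvxs)^2L/\varepsilon^2$.
\item On $\real^N$ and on centrally symmetric sets it is
$(L-\frac12\log L+O(1))/I(\mu)$, with $\mu=\varepsilon/(GR)$. The last
iterate of plain SGD needs at most $CG^2R^2/\varepsilon^2$ more steps
than the best algorithm, however small $\delta$ is
(Theorem~\ref{thm:csgd}).
\item Both algorithms must know the target accuracy, and this cannot
be avoided (Theorem~\ref{thm:two}).
\end{itemize}
Our constant $C$ is very large; Remark~\ref{rem:explicit} gives a
weaker bound with a small constant. The projection onto $\lift$ may be
expensive, so Theorem~\ref{thm:lsgd} concerns only the number of
gradients. We do not know whether its factor $e^{8\mu\sqrt T}$ can be
replaced by that of the coin on every domain.

Section~\ref{sec:coin} contains the lower bounds, and
Section~\ref{sec:general} the analysis of the two algorithms.

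\section{The case of a coin}\label{sec:coin}
In this section each sampled loss is one of two known functions. An
algorithm may be randomized and may see the sampled functions in full.

\subsection{A lower bound for all algorithms}
We use Le Cam's two-point method, as in \cite{CH24,CC26}, keeping the
exact testing error.

\begin{lem}\label{lem:coin}
For $0<\mu\le1/2$ and $T\ge1$,
\[
c\,\frac{e^{-TI(\mu)}}{\sqrt{1+\mu^2T}}\le\beta_T(\mu)\le
C\,\frac{e^{-TI(\mu)}}{\sqrt{1+\mu^2T}}.
\]
\end{lem}
\begin{proof}
Let $P_\nu$ be the law of $T$ independent signs of mean $\nu$. A
sequence $\xi$ with sum $S_T$ has
$P_{\pm\mu}(\xi)=2^{-T}e^{-TI(\mu)\pm bS_T}$. Hence
\begin{equation}\label{eq:affinity}
2\beta_T(\mu)=\sum_\xi\min\{P_\mu(\xi),P_{-\mu}(\xi)\}
=e^{-TI(\mu)}E_0e^{-b|S_T|}.
\end{equation}
By Stirling's formula $P_0(S_T=j)\le C/\sqrt T$ for all $j$, so the
last expectation is at most $C\min\{1,1/(\mu\sqrt T)\}$. Also
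$P_0(S_T=j)\ge c/\sqrt T$ if $|j|\le\sqrt T$ and $j\equiv T$ modulo
$2$. Summing over such $j$ with $|j|\le\min\{\sqrt T,1/b\}$ gives the
lower bound.
\end{proof}

\begin{thm}[Lower bound]\label{thm:lower}
Let $v_+,v_-\in\cvxs$ be at distance $2R$, and let
$\mu=\varepsilon/(GR)<1$. For every algorithm using $T$ independent
samples there is a distribution of convex $G$-Lipschitz losses, with
$\uopt\in\{v_+,v_-\}$, on which it fails with probability at least
$\beta_T(\mu)$.
\end{thm}
\begin{proof}
Sample the loss $G\|u-v_\xi\|$, where the sign $\xi$ has mean $\pm\mu$.
The objective is
\[
f_\pm(u)=G\,\frac{1-\mu}2\bigl(\|u-v_+\|+\|u-v_-\|\bigr)
+G\mu\|u-v_\pm\|,
\]
with minimum $GR-\varepsilon$ at $v_\pm$. Since $f_++f_-\ge2GR$, every
point fails for at least one of the two objectives. The two failure
probabilities therefore add up to at least \eqref{eq:affinity}.
\end{proof}

\subsection{The accuracy must be known}
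The next proof also explains the learning rate of CSGD.

\begin{thm}\label{thm:two}
Let $\cvxs=[-1,1]$ and sample the losses $u\mapsto\xi u$, where the
sign $\xi$ has unknown mean $\nu$. If
$0<\varepsilon_1<\varepsilon_2<1$, no sequence of algorithms satisfies
\[
\sup_\nu P_\nu\bigl(f(\uend)-f(\uopt)\ge\varepsilon_i\bigr)
\le e^{-TI(\varepsilon_i)+o(T)}\quad\text{for both $i=1,2$}.
\]
\end{thm}
\begin{proof}
Suppose one does. Let $D(y,\nu)$ be the relative entropy of a sign of
mean $y$ with respect to one of mean $\nu$. For $\nu>0$ we have
$D(0,\nu)=I(\nu)$ and $\partial_yD(0,\nu)=-\artanh\nu$. So for small
$y>0$ the equations $D(y,\pm\nu_i^\pm)=I(\varepsilon_i)$ have solutions
\[
\nu_i^\pm=\varepsilon_i\bigl(1\pm y\,s(\varepsilon_i)\bigr)+O(y^2).
\]
Condition on seeing exactly $\lfloor(1+y)T/2\rfloor$ plus signs. This
event has probability $e^{-TD(y,\nu)+o(T)}$, and the conditional law of
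$\uend$ does not depend on $\nu$. For $\nu=\pm(\nu_i^\pm-\zeta)$ with
small $\zeta>0$, the conditional probability of failing at accuracy
$\varepsilon_i$ thus tends to $0$. Some point therefore succeeds in all
four cases. Letting $\zeta\searrow0$ we find $x\in[-1,1]$ with
$\nu_i^\pm(1\pm x)\le\varepsilon_i$, which forces
$x=-y\,s(\varepsilon_i)+O(y^2)$ for both $i$. This is impossible for
small $y$, because
$s(\mu)=\mu^{-1}-\sum_{k\ge1}2\mu^{2k-1}/(4k^2-1)$ is strictly
decreasing.
\end{proof}

\begin{rem}\label{rem:linear}
The linearly decaying schedule $\eta_t\propto T+1-t$ of
\cite{ZG23,LZ24} misses the exponent $I(\mu)$ however it is scaled.
Take $\cvxs=[-1,\infty)$, $u_1=0$ and losses $\xi_tu$ with
$E\xi_t=\mu=\varepsilon$. The last iterate fails whenever
$\sum_t(T+1-t)\xi_t\le0$. By the G\"artner--Ellis theorem this event
has exponent
\[
-\min_\theta\int_0^1\log(\cosh\theta x-\mu\sinh\theta x)\,dx<I(\mu).
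\]
As $\mu\searrow0$ the two sides are asymptotic to $3\mu^2/8$ and
$\mu^2/2$.
\end{rem}

\section{The general case}\label{sec:general}
We begin with CSGD, which takes longer. Until the end of its analysis
we rescale so that $G=R=1$, $f(\uopt)=0$ and $\varepsilon=\mu\le1/2$.

\subsection{Staying near a sublevel set}
The first lemma says that an iterate which is close to a good point is
unlikely to become much worse by the end. Moving the comparison point
towards the iterates is the idea of Zamani and Glineur \cite{ZG23},
which Liu and Zhou \cite{LZ24} combined with exponential moments. Its
formulation through a Moreau envelope with decreasing parameter appears
in \cite{GS26,CR26}.

\begin{lem}\label{lem:stay}
Run CSGD with any value of $\eta>0$. Let $0<\gamma\le1$,
$\lambda=(2-\gamma)/\eta$ and $J=T+1-t\ge m$. Almost surely, for all
$z\in\cvxs$,
\[
\log E\bigl[e^{\lambda f(u_{T+1})}\big|\filt_t\bigr]\le
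\lambda f(z)+\frac{\lambda\|u_t-z\|^2}{\gamma\eta(2J-m)}
+\frac{2-\gamma}\gamma\Bigl(2+\frac12\log\frac{2J}m\Bigr).
\]
\end{lem}
\begin{proof}
\Step{Step 1: A supermartingale.} Put
\[
\tau_i=\gamma\Bigl(\frac\eta m+\sum_{k=i}^T\eta_k\Bigr),\qquad
M_i=\min_{y\in\cvxs}\Bigl(f(y)+\frac{\|u_i-y\|^2}{2\tau_i}\Bigr).
\]
Let $y$ attain the minimum, and set $p=(u_i-y)/\tau_i$ and
$\Delta=(f(u_i)-f(y))/\tau_i$. Strong convexity of the minimized
function gives $\Delta\ge\|p\|^2$, and \eqref{eq:oracle} gives
$\langle\bar g_i,p\rangle\ge\Delta$. The point $y'=y+\gamma\eta_ip$
lies between $y$ and $u_i$. Hence $f(y')\le f(y)+\gamma\eta_i\Delta$
and $\|u_{i+1}-y'\|\le\|\tau_{i+1}p-\eta_ig_i\|$. Testing $M_{i+1}$
with $y'$ yields
\[
M_{i+1}-M_i\le\eta_i\Bigl(\gamma\Delta-\frac\gamma2\|p\|^2
-\langle g_i,p\rangle\Bigr)+\frac{\eta_i^2}{2\tau_{i+1}}.
\]
Hoeffding's lemma \cite{Hoe63} says that $\log Ee^Y\le EY+a^2/2$ when
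$|Y|\le a$. Therefore
\[
\log E\bigl[e^{\lambda(M_{i+1}-M_i)}\big|\filt_i\bigr]\le
\frac{\lambda\eta_i}2(\lambda\eta_i+\gamma-2)\|p\|^2
+\frac{\lambda\eta_i^2}{2\tau_{i+1}}
\le\frac{\lambda\eta_i^2}{2\tau_{i+1}}.
\]
\Step{Step 2: Summation.} Let $j=T+1-i$. For $j\le m$,
\[
\frac{\eta_i^2}{2\tau_{i+1}}=\frac\eta{\gamma m}\,\frac{j^2}{j^2-j+2}
\le\frac{8\eta}{7\gamma m}.
\]
For $j>m$ we have $\tau_{i+1}\ge\gamma\eta(j-(m+1)/2)$. By convexity of
$1/x$, the terms with $m<j\le J$ add up to at most
$\frac\eta{2\gamma}\int_{m/2}^{J-m/2}dx/x
\le\frac\eta{2\gamma}\log(2J/m)$. To conclude, use
$\tau_t\ge\gamma\eta(J-m/2)$ and the Lipschitz bound
$f(u_{T+1})\le M_{T+1}+\tau_{T+1}/2\le M_{T+1}+\eta/(2\gamma)$.
\end{proof}

\begin{rem}\label{rem:explicit}
For $T\ge m$ take $\eta=1/(\mu(T-m/2))$, $\gamma=1$, $t=1$ and
$z=\uopt$. Markov's inequality bounds the failure probability by
$15\,\mu\sqrt T\,e^{-\mu^2T/2}$. Compared with Lemma~\ref{lem:coin},
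this has a smaller exponent and loses a further factor of order
$\mu^2T$. These are the issues \textbf{I1} and \textbf{I2}.
\end{rem}

\subsection{A one-step estimate}
Define $\kappa$, $\Lambda$ and $v$ by
\[
\frac\kappa{1+\kappa}=\frac{\mu(b-\mu)}{b^2(1-\mu^2)},\qquad
\Lambda=\frac{1+\kappa}{1-\mu^2},\qquad v=\frac{\Lambda\mu^2}b.
\]
With the learning rate $\eta=s(\mu)/T$ of CSGD, these definitions give
\begin{equation}\label{eq:ident}
bv=\Lambda\mu^2,\qquad v+b\kappa=\Lambda\mu,\qquad \eta vT=1+\kappa.
\end{equation}
For $\mu\le1/2$ we have $\mu^3/3\le b-\mu\le\mu^3/(3(1-\mu^2))$ and
$b\le\min\{1.1\mu,\ \mu/(1-\mu^2)\}$. It follows that
\begin{equation}\label{eq:sizes}
\mu^2/4\le\kappa\le\mu^2,\qquad 1\le\Lambda\le5/3,\qquad
\mu\le v\le2\mu.
\end{equation}
In the next lemma $q$ will be a slope of $f$, and $q=\mu$ corresponds
to the coin. The point is that the coefficient of $a^2$ in the bound is
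exactly $1/2$, whatever the slope.

\begin{lem}\label{lem:step}
Let $q\in[0,1]$, and let $X$ be a random variable in $[-1,1]$ with
$EX\ge q$. Put
\begin{equation}\label{eq:dZ}
d=\frac{q-\mu}{q+\mu\kappa},\qquad Z=vd-(1+\kappa d)X.
\end{equation}
If $|a|\le\mu/10$ and $0\le\nu\le\mu^2/100$, then
\begin{equation}\label{eq:step}
\log E\,e^{(b+a)Z+\mu^2(1-X^2)/200+\nu|d|}
\le-I(\mu)+\frac{a^2}2+8\mu^2a^4+\frac{2\nu^2}{\mu^2}.
\end{equation}
\end{lem}
\begin{proof}
\Step{Step 1: Reduction to signs.} Note that $-1/\kappa\le d<1$. Let
$\theta=b+a\in[0.9\mu,1.2\mu]$, $\theta'=\theta(1+\kappa d)\ge0$ and
$\zeta=\mu^2/200$.

If $d\ge-2$ then $\theta'\ge0.45\mu$, so that
$(\theta'+2\zeta x)^2\ge2\zeta$ on $[-1,1]$. The function
$e^{-\theta'x+\zeta(1-x^2)}$ is then convex there, and lies below its
chord $\cosh\theta'-x\sinh\theta'$. If $d<-2$ we use instead
$\zeta(1-X^2)\le\zeta|d|$ and the convexity of $e^{-\theta'x}$. In both
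cases the left side of \eqref{eq:step} is at most
\begin{equation}\label{eq:step1}
\theta vd+\log(\cosh\theta'-q\sinh\theta')
+(\nu+\zeta\mathbf 1_{d<-2})|d|.
\end{equation}
\Step{Step 2: Cancellation.} The addition formulas give
\[
\cosh y-\mu\sinh y=\frac{\cosh(y-b)}{\cosh b},\qquad
\frac{\sinh y}{\cosh y-\mu\sinh y}=\frac{\mu+\tanh(y-b)}{1-\mu^2}.
\]
The last expression increases with $y$, and $q-\mu$ has the same sign
as $\theta'-\theta$. Using $\log(1-x)\le-x$ and $\log\cosh x\le x^2/2$
we get
\[
\log(\cosh\theta'-q\sinh\theta')\le-I(\mu)
+\frac{(a+\theta\kappa d)^2}2-(q-\mu)\frac{\mu+\tanh a}{1-\mu^2}.
\]
Since $q-\mu=\mu(1+\kappa)d/(1-d)$, the subtracted term equals
$Bd+Bd^2/(1-d)$, where $B=\Lambda\mu(\mu+\tanh a)\ge0.9\mu^2$. The
first two terms of \eqref{eq:step1} are thus at most
\[
-I(\mu)+\frac{a^2}2+(\theta v+a\theta\kappa-B)\,d
+\frac{\theta^2\kappa^2d^2}2-\frac{Bd^2}{1-d}.
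\]
By \eqref{eq:ident},
\[
\theta v+a\theta\kappa-B=\kappa a^2+\Lambda\mu(a-\tanh a),
\]
which has absolute value at most $2\mu^2a^2$.
\Step{Step 3: The worst slope.} From $1-d\le(1+\kappa)/\kappa$ and
$\kappa\le1/4$ we get $\theta^2\kappa^2(1-d)/2\le0.225\mu^2$. Also
$d^2/(1-d)\ge\frac12\min\{d^2,|d|\}$. So \eqref{eq:step1} exceeds
$-I(\mu)+a^2/2$ by at most
\[
\bigl(2\mu^2a^2+\nu+\zeta\mathbf 1_{d<-2}\bigr)|d|
-\frac{\mu^2}4\min\{d^2,|d|\}.
\]
This is negative for $|d|>1$. For $|d|\le1$ it is at most
$(2\mu^2a^2+\nu)^2/\mu^2\le8\mu^2a^4+2\nu^2/\mu^2$.
\end{proof}

\subsection{Reaching a growing sublevel set}
Define
\[
\ell_t=\mu-\eta\mu v\,(T+1-t),\qquad
r_t=\min_{z\in\cvxs}\max\Bigl\{\|u_t-z\|,\
\frac{f(z)-\ell_t}{\mu\kappa}\Bigr\}.
\]
In words, $r_t$ is the least $r$ such that $u_t$ is within $r$ of the
set $\{f\le\ell_t+\mu\kappa r\}$. By \eqref{eq:ident} we have
$\ell_1=-\mu\kappa$, so the choice $z=\uopt$ shows that $r_1\le1$. Let
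$\sigma$ be the first $t$ with $r_t\le1010\,\eta/\mu$, and let
$\sigma=\infty$ if there is none.

\begin{lem}\label{lem:hit}
For every integer $0\le n\le T-m$,
\[
P(\sigma>n)\le\frac{C}{\sqrt{1+\mu^2n}}\;e^{-nI(\mu)+bv(T-n)}.
\]
\end{lem}
\begin{proof}
\Step{Step 1: A recursion for the distance.} Fix $t\le n$, so that
$\eta_t=\eta$, and condition on $\filt_t$ on the event $\{\sigma>t\}$.
Choose measurably a point $z$ attaining $r=r_t$, and put
\[
D=\frac r\eta,\qquad q=\frac{f(u_t)-\ell_t-\mu\kappa r}r,\qquad
X=\frac{\langle g_t,u_t-z\rangle}r.
\]
Testing the minimum in $r_t$ with $u_t$ gives $q\ge0$. Moreover
$|X|\le1$ and $EX\ge(f(u_t)-f(z))/r\ge q$, so $q\le1$. Let $d$ and $Z$
be as in \eqref{eq:dZ}, and set
\[
h=\frac{\mu(v-\kappa X)}{q+\mu\kappa},\qquad z'=z+\frac hD(u_t-z).
\]
By \eqref{eq:sizes}, $0\le h\le v/\kappa+1\le9/\mu$. Hence
$z'\in\cvxs$ and $D':=D-h-X\ge1000/\mu$. Convexity of $f$ and the
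choice of $h$ give
\[
f(z')\le\ell_t+\mu\kappa r+\eta qh=\ell_{t+1}+\mu\kappa\eta D'.
\]
As the projection is $1$-Lipschitz,
\[
\eta^{-2}\|u_{t+1}-z'\|^2\le(D-h)^2-2(D-h)X+1=D'^2+1-X^2.
\]
It follows that $r_{t+1}/\eta\le D'+(1-X^2)/(2D')$. Put
$W_t=(1+\kappa)r_t/\eta$. Since $(1+\kappa)h=(1-d)(v-\kappa X)$, we have
$(1+\kappa)(h+X)=v-Z$, and so
\begin{equation}\label{eq:rec}
W_{t+1}\le W_t-v+Z+\frac{\mu(1-X^2)}{1000}.
\end{equation}
Also $W_1\le vT$ by \eqref{eq:ident}.

\Step{Step 2: A potential.} For $k\ge0$ let
\[
K_k=\frac{10^4}{\mu^2}+k,\quad
\omega_k=\frac1{\mu\sqrt{K_k}}\le\frac1{100},\quad
a_k=\mu\sqrt{\omega_k},\quad V_k=K_k(1+30\omega_k),
\]
and define
\[
\Psi_k(w)=\min_{|a|\le a_k}\Bigl((b+a)w+\frac{V_ka^2}2\Bigr).
\]
This function is increasing and $2\mu$-Lipschitz. It satisfies
$\Psi_k(w)\le bw$ for all $w$, and $\Psi_k(w)\ge0$ for $w\ge0$.

Take $k=n-t$ and $w=W_t-(k+1)v$. Write $K,\omega,V$ for
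$K_k,\omega_k,V_k$, and let $\Delta=V_{k+1}-V$. We have
\[
1/K=\mu^2\omega^2,\qquad 1+10\omega\le\Delta\le2,\qquad
a_k^2/2\le a_{k+1}^2\le a_k^2.
\]
Let $a$ attain the minimum in $\Psi_{k+1}(w)$. Call $a$ \emph{inner} if
$|a|\le a_{k+1}/2$, in which case $w=-V_{k+1}a$. If $a$ is not inner,
we test $\Psi_k(w+Z)$ with $a$ and obtain the value
\[
\Psi_{k+1}(w)+(b+a)Z-\Delta a^2/2.
\]
If $a$ is inner, we test with $a+X/V$, which is allowed since
$1/V\le a_k/2$. As $Z=-X+d(v-\kappa X)$, this adds to the previous
value the quantity
\[
\frac XV(Z-\Delta a)+\frac{X^2}{2V}\le
-\frac1{2V}+\frac{1-X^2}{2V}+\frac{3\mu|d|}V+\frac{2a_k}V.
\]

\Step{Step 3: A martingale bound.} The last term of \eqref{eq:rec}
raises $\Psi_k$ by at most $\mu^2(1-X^2)/500$, and
$\mu^2/500+1/(2V)\le\mu^2/200$. We can therefore apply
Lemma~\ref{lem:step} with $\nu=3\mu/V$, which gives
\begin{multline}\label{eq:drift}
\log E\bigl[e^{\Psi_k(W_{t+1}-kv)}\big|\filt_t\bigr]
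-\Psi_{k+1}(w)+I(\mu)\\
\le-5\omega a^2+8\mu^2a^4-\frac{\mathbf 1_{a\text{ inner}}}{2V}
+\frac{18}{V^2}+\frac{2a_k}V.
\end{multline}
Here $8\mu^2a^4\le\omega a^2$. If $a$ is not inner, then
$4\omega a^2\ge\mu^2\omega^2/2\ge1/(2V)$. In either case the right side
of \eqref{eq:drift} is at most
\[
-\frac1{2V}+\frac{18}{V^2}+\frac{2a_k}V
\le-\frac1{2K_k}+\frac{3\sqrt{\omega_k}}{K_k}.
\]

\Step{Step 4: Iteration.} We have
\[
\sum_{k<n}\frac1{2K_k}\ge\frac12\log\Bigl(1+\frac{\mu^2n}{10^4}\Bigr),
\qquad
\sum_{k\ge0}\frac{\sqrt{\omega_k}}{K_k}
=\mu^{-1/2}\sum_{k\ge0}K_k^{-5/4}\le C.
\]
Since $\Psi_0(W_{n+1})\ge0$, applying Step 3 for $t=n,\dots,1$ gives
\[
P(\sigma>n)\le E\bigl[\mathbf 1_{\sigma>n}\,e^{\Psi_0(W_{n+1})}\bigr]
\le\frac C{\sqrt{1+\mu^2n}}\;e^{-nI(\mu)+\Psi_n(W_1-nv)}.
\]
Finally $\Psi_n(W_1-nv)\le b(W_1-nv)\le bv(T-n)$.
\end{proof}

\subsection{Analysis of CSGD}
We split the failure event according to $\sigma$. An early arrival is
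more likely than a late one, but it leaves a longer climb back to the
level $\varepsilon$. The second effect is the stronger.

\begin{thm}[Analysis of CSGD]\label{thm:csgd}
Assume \eqref{eq:oracle}, $\|u_1-\uopt\|\le R$ and
$0<\mu=\varepsilon/(GR)\le1/2$. For every $T\ge1$ the last iterate of
CSGD satisfies
\begin{equation}\label{eq:csgd}
P\bigl(f(\uend)-f(\uopt)\ge\varepsilon\bigr)\le C\,\beta_T(\mu).
\end{equation}
Suppose also that $\cvxs$ contains a segment of length $2R$ centered at
$u_1$. Then every algorithm fails with probability at least
$\beta_T(\mu)$ on some instance satisfying these hypotheses. For
$\delta\le1/4$, the least $T$ guaranteeing failure probability at most
$\delta$ is
\begin{equation}\label{eq:samples}
\frac{\log(1/\delta)-\frac12\log\log(1/\delta)+O(1)}{I(\mu)},
\end{equation}
both for CSGD and for the best algorithm, with a universal $O(1)$.
\end{thm}
The segment exists if $\cvxs=\real^N$, or if $\cvxs$ is compact and
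symmetric about $u_1$ and $R=\frac12\diam\cvxs$.
\begin{proof}
If $T<m$ then $\beta_T(\mu)\ge c$ by Lemma~\ref{lem:coin}, and
\eqref{eq:csgd} is trivial. Assume $T\ge m$.
\Step{Step 1: Arriving late.} By \eqref{eq:ident},
$I(\mu)\le\mu^2/(2(1-\mu^2))\le bv/2$, and so
$I(\mu)+bv\le1.65\mu v$. For $m\le j\le T$ we have
$1+\mu^2T\le(1+\mu^2j)(1+\mu^2(T-j))$. Lemmas~\ref{lem:coin}
and~\ref{lem:hit} then give
\begin{equation}\label{eq:late}
P(\sigma>T-j)\le C\beta_T(\mu)\sqrt{1+\mu^2j}\;e^{1.65\mu vj}.
\end{equation}
The left side equals $1$ at $j=T$, so \eqref{eq:late} also holds for
$j>T$.
\Step{Step 2: Climbing back.} Suppose $\sigma=t$ and $J=T+1-t\ge m$.
There is then $z\in\cvxs$ with
\[
\|u_t-z\|\le C\eta/\mu,\qquad f(z)\le\mu-\eta\mu vJ+C\eta.
\]
Apply Lemma~\ref{lem:stay} with $\gamma=1/4$, so that
$\lambda\eta=1.75$. Since $2J-m\ge\mu^{-2}$, Markov's inequality gives,
on $\{\sigma=t\}$,
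\begin{equation}\label{eq:climb}
P\bigl(f(u_{T+1})\ge\mu\,\big|\,\filt_t\bigr)
\le C\,(J/m)^{7/2}\,e^{-1.75\mu vJ}.
\end{equation}
\Step{Step 3: Combining the bounds.} Let $y=\mu vm$, which lies in
$[1,3]$. Partition the sample space into the event $\{\sigma>T-m\}$,
indexed by $i=0$, and the events $\{im<T+1-\sigma\le(i+1)m\}$ for
$i\ge1$. Use \eqref{eq:late} with $j=(i+1)m$, and for $i\ge1$ also
\eqref{eq:climb}. We obtain
\[
P\bigl(f(u_{T+1})\ge\mu\bigr)\le
C\beta_T(\mu)\sum_{i\ge0}(i+1)^4e^{1.65y(i+1)-1.75yi}
\le C\beta_T(\mu).
\]
\Step{Step 4: Optimality.} The lower bound is Theorem~\ref{thm:lower}.
Let $x=TI(\mu)$. By Lemma~\ref{lem:coin}, the worst-case failure
probabilities of CSGD and of the best algorithm are both
$\exp(-x-\frac12\log(1+x)+O(1))$. Solving for $x$ gives
\eqref{eq:samples}.
\end{proof}

\subsection{A geometric result}
On a general compact set, the best $R$ that is valid for all objectives
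is the circumradius. For a regular simplex its square is $2N/(N+1)$
times $(\frac12\diam\cvxs)^2$, so Theorems~\ref{thm:lower}
and~\ref{thm:csgd} can differ by a factor close to $2$ in the exponent.
To close this gap we replace the enclosing ball by ellipsoids.

\begin{lem}\label{lem:geom}
Let $\cvxs$ be compact with $\diam\cvxs\le2$, and let $U$ be a random
point of $\cvxs$ with mean $w$. For every vector $g$ with $\|g\|\le1$,
\[
E\bigl[\|U-w\|^2+8\langle g,U-w\rangle^2\bigr]\le9.
\]
\end{lem}
\begin{proof}
We may assume $\|g\|=1$. Let $v_\pm$ maximize
$\pm\langle g,\cdot\rangle$ on $\cvxs$, and put the origin at their
midpoint. Then $v_\pm=\pm(hg+p)$ with $p\perp g$ and
$h^2+\|p\|^2\le1$. Write $u\in\cvxs$ as $xg+y$ with $y\perp g$, so that
$|x|\le h$; by symmetry suppose $x\ge0$. From $\|u-v_-\|\le2$ we get
\[
\|y\|\le\|y+p\|+\|p\|\le\sqrt{4-(x+h)^2}+\sqrt{1-h^2}\le3\sqrt{1-x^2}.
\]
Thus $\|u\|^2+8\langle g,u\rangle^2\le9$ on $\cvxs$. Centering $U$ at
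its mean can only decrease the expectation of this quadratic form.
\end{proof}

\subsection{Analysis of LSGD}
LSGD is the online gradient method of Zinkevich \cite{Zin03}, applied
on $\lift$ to the linearized regret plus a quadratic correction.
Corrections of a related form, with the opposite sign, are used in
MetaGrad \cite{vEK16}. Ours is small enough to be controlled by
Lemma~\ref{lem:geom} and large enough to absorb the noise.

\begin{thm}[Analysis of LSGD]\label{thm:lsgd}
Let $\cvxs$ be compact and convex with positive diameter. Assume
\eqref{eq:oracle} and $0<\mu=2\varepsilon/(G\diam\cvxs)\le1/16$. For
every $T\ge1$ the output of LSGD satisfies
\begin{equation}\label{eq:lsgd}
P\bigl(f(\uend)-f(\uopt)\ge\varepsilon\bigr)\le
e^{-TI(\mu)+8\mu\sqrt T}.
\end{equation}
Every algorithm fails on some instance over $\cvxs$ with probability at
least $\beta_T(\mu)$. Hence the minimax failure exponent on $\cvxs$ is
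exactly $I(\mu)$. For $\delta\le1/4$, the least $T$ guaranteeing
failure probability at most $\delta$ is
$\bigl(\log(1/\delta)+O(\sqrt{\log(1/\delta)})\bigr)/I(\mu)$.
\end{thm}
\begin{proof}
We prove \eqref{eq:lsgd}; the rest then follows from
Theorem~\ref{thm:lower} and Lemma~\ref{lem:coin}. Rescale so that
$G=1$, $\diam\cvxs=2$, $0\in\cvxs$ and $\varepsilon=\mu$. Let
$\lambda=\mu/(1-\mu^2)=\sinh b\cosh b$, and define
\[
\psi_t(u)=b\langle g_t,w_t-u\rangle
+\frac\alpha9\bigl(\|w_t-u\|^2+8\langle g_t,w_t-u\rangle^2\bigr).
\]
\Step{Step 1: A pathwise bound.} We can write
$\psi_t=\hat\psi_t\circ\Phi$, where $\hat\psi_t$ is affine with
gradient $\nabla_t$. Since $\|w_t\|\le2$, we have
$\|\nabla_t\|\le b+5\alpha\le1.2\mu$. The point $p=\Phi(\uopt)$ lies in
$\lift$ and has norm at most $6$. Summing the inequalities
\[
\|p_{t+1}-p\|^2\le\|p_t-p\|^2-2\eta\langle\nabla_t,p-p_t\rangle
+\eta^2\|\nabla_t\|^2
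\]
gives
\[
\sum_{t=1}^T\bigl(\psi_t(\uopt)-\hat\psi_t(p_t)\bigr)
\le\frac{18}\eta+0.72\,\eta\mu^2T\le8\mu\sqrt T.
\]
Now $p_t$ is the mean of $\Phi$ under a probability measure on $\cvxs$
with barycenter $w_t$, and $\hat\psi_t(p_t)$ is the mean of $\psi_t$
under that measure. The linear part of $\psi_t$ averages to zero, so
Lemma~\ref{lem:geom} gives $\hat\psi_t(p_t)\le\alpha$. Therefore
\begin{equation}\label{eq:path}
\sum_{t=1}^T\psi_t(\uopt)\le\alpha T+8\mu\sqrt T.
\end{equation}

\Step{Step 2: Reduction to signs.} Condition on $\filt_t$. Let
$\rho=\|w_t-\uopt\|\le2$ and $\theta=b\rho$. Write
$\langle g_t,w_t-\uopt\rangle=\rho X$ with $|X|\le1$, and let $q=EX$.
Then
\[
-\psi_t(\uopt)=-\theta X-\alpha\rho^2+\tfrac89\alpha\rho^2(1-X^2).
\]
For $|x|\le1$ the function $y\mapsto\log(\cosh y-x\sinh y)+xy$ vanishes
at $0$ together with its derivative. Its second derivative is
$(1-x^2)/(\cosh y-x\sinh y)^2\ge(1-x^2)(1-2y)$ for $y\ge0$. Hence
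\[
\log(\cosh\theta-x\sinh\theta)+x\theta
\ge(1-x^2)\frac{\theta^2}2\Bigl(1-\frac{2\theta}3\Bigr)
\ge\frac89\alpha\rho^2(1-x^2).
\]
The last inequality uses $\theta\le2b$, $b\ge\mu$ and
$1-4b/3\ge0.9\ge8/(9(1-\mu^2))$. We conclude that
\begin{equation}\label{eq:signs}
E\bigl[e^{-\psi_t(\uopt)}\big|\filt_t\bigr]
\le e^{-\alpha\rho^2}(\cosh\theta-q\sinh\theta).
\end{equation}

\Step{Step 3: A martingale bound.} For $\rho>0$, the inequality
$\log y\le ky-1-\log k$ with $k=\lambda\rho/\sinh\theta$ gives
\[
\lambda\rho q+\log(\cosh\theta-q\sinh\theta)\le
H(\rho^2):=\lambda\rho\coth(b\rho)-1
+\log\frac{\sinh(b\rho)}{\lambda\rho}.
\]
This extends to $\rho=0$ by continuity. The expansions
\[
x\coth x=1+\sum_{n\ge1}\frac{2x^2}{x^2+\pi^2n^2},\qquad
\log\frac{\sinh x}x=\sum_{n\ge1}\log\Bigl(1+\frac{x^2}{\pi^2n^2}\Bigr)
\]
show that $H$ is concave. Direct computation gives
$H(1)=\lambda\mu-I(\mu)$ and $H'(1)=\frac12\sinh^2b=\alpha$. Thus
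$H(\rho^2)-\alpha\rho^2\le H(1)-\alpha$, and \eqref{eq:signs} yields
\begin{equation}\label{eq:mart}
E\bigl[e^{\lambda\langle\bar g_t,w_t-\uopt\rangle-\psi_t(\uopt)}
\big|\filt_t\bigr]\le e^{\lambda\mu-I(\mu)-\alpha}.
\end{equation}

\Step{Step 4: The final point.} We argue as in \cite{NS15,Cut19}. Since
$w_t=tu_t-(t-1)u_{t-1}$, the subgradient inequality gives
\[
(t-1)\bigl(f(u_t)-f(u_{t-1})\bigr)+f(u_t)-f(\uopt)
\le\langle\bar g_t,w_t-\uopt\rangle.
\]
The left sides add up to $T(f(u_T)-f(\uopt))$. Iterating
\eqref{eq:mart} and using \eqref{eq:path} we get
\[
E\,e^{\lambda T(f(u_T)-f(\uopt))}\le
e^{\lambda\mu T-TI(\mu)+8\mu\sqrt T}.
\]
Markov's inequality now proves \eqref{eq:lsgd}.
\end{proof}

\begin{rem}\label{rem:gauss}
The noise in \eqref{eq:oracle} is $G$-sub-Gaussian in every direction,
but this property alone does not give our exponents. Suppose instead
that the noise is Gaussian with covariance $G^2\,\mathrm{Id}$, and let
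$R_0$ be the circumradius of $\cvxs$. By Helly's theorem some $N+1$
points of $\cvxs$ already have circumradius $R_0$. Run any algorithm
that sees only gradients on $f=0$. For one of these points, say $z$,
the event $\|\uend-z\|\ge R_0$ has probability at least $1/(N+1)$. This
event is a failure for $f(u)=\varepsilon\|u-z\|/R_0$. Under $f=0$, the
log-likelihood ratio of the second problem to the first is at least
$-T\varepsilon^2/(2G^2R_0^2)$ plus a centered variable of variance
$O(T)$. By Chebyshev's inequality the failure exponent is at most
$\varepsilon^2/(2G^2R_0^2)$. This is strictly less than
$I(\varepsilon/(GR_0))$, and on a regular simplex of large dimension it
is only about half of the exponent in Theorem~\ref{thm:lsgd}.
\end{rem}

\end{document}
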